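# Surfing with Strangers: Every Surfer Can Match Her Ideal Community

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ioannidis and Massoulié showed that websurfers who share their approvals learn a surfing strategy faster, and that the benefit of a large community is offset by its diameter. Their community is given in advance. We show that it need not be.

Consider $n$ surfers with arbitrary interests and $N$ websites. We give a content-agnostic mechanism that, after $T$ days, brings every surfer within

$$\tilde O\Big(\min_{G}\Big[\delta_G+\sqrt{\tfrac{n+N}{|G|\,T}}\Big]\Big)$$

of her optimal rating. Here $G$ ranges over all communities containing her and $\delta_G$ is the diameter of $G$. The mechanism is told nothing about who resembles whom, and everyone outside $G$ may lie. If a target size and diameter are specified, the corresponding rate also bounds each surfer's average loss while she learns. Both results are optimal up to logarithmic factors. When $n\le N$, even knowing all distances between surfers would not improve the worst-case rate.

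## 1. INTRODUCTION

A websurfer cannot inspect more than a small part of the web. To discover the sites that suit her, she must rely on the experience of other people. Most of them do not share her interests, and some may wish to mislead her.

Ioannidis and Massoulié [1] study this problem under minimal feedback. Each day a surfer is shown random websites until she approves one, and the distribution of these websites is adjusted from her approvals. They prove that a community which averages its feedback reduces the noise of this process, at the price of a bias that grows with its diameter. They also observe numerically that a surfer has an ideal community size. To exhibit it, they sort the other surfers by their true interest profiles, which a content-agnostic mechanism never sees. This leaves a basic question: *can a surfer obtain the benefit of her ideal community when nobody knows who belongs to it?*

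There are two obstacles. First, two surfers may disagree about a single website, so testing whether they are similar can take as long as learning alone. Second, the expected rating is a nonlinear function of the surfing strategy, and feedback describes this function only near the strategy in use. The members of a community must therefore follow a common strategy before they have identified one another.

Our first contribution is a mechanism that overcomes both obstacles. Every member of a community of size $m$ and diameter $\delta$ loses only $\tilde O(\delta T+\sqrt{T(n+N)/m})$ in total rating over $T$ days, whatever the remaining surfers do. The mechanism never estimates a distance between profiles. Surfers stay together until they disagree about a decision that is actually being made, and each surfer changes groups only logarithmically often.

Our second contribution is to remove the parameters $m$ and $\delta$. Every surfer simultaneously obtains a strategy at the best point of her own trade-off between size and diameter. The communities involved may overlap, and the population need not have any cluster structure. Our third contribution is a matching lower bound for every possible shape of this trade-off.

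Section 2 reviews related work and Section 3 describes the model and the mechanism. The results are stated in Section 4 and proved in Section 5. Section 6 treats rating functions of unbounded support, and Section 7 concludes.

## 2. RELATED WORK

The model, the concavity of its objective and the trade-off between size and diameter are due to [1], whose guarantees are asymptotic and concern a given community. Even, Massoulié and Scaman [2] obtain optimal sample complexities for personalized stochastic optimization when the dissimilarities between agents are known or estimated beforehand.

When only the first website shown is rated, surfing is a multi-armed bandit problem, and unknown communities have been studied in this case. Awerbuch and Kleinberg [3] let users of identical taste collaborate among dishonest ones by treating other users as arms. We borrow this idea. They allow rewards to change over time, which we do not, and their regret grows as $T^{3/4}$. Alon *et al.* [4] give guarantees in terms of the size and diameter of an unknown community, for reconstructing noiseless binary preferences.

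Other work assumes that the whole population falls into a few clusters [5, 6, 7]. For $Q$ groups of identical users, Lee *et al.* [7] obtain the optimal sample complexity, and total regret $\tilde O(\sqrt{Q^3(n+N)\mathcal T})$ over $\mathcal T$ random user arrivals. With $Q$ equal groups and all users present daily, Theorem 1 replaces $Q^3$ by $Q$. It also applies to each surfer separately, tolerates a positive diameter and malicious outsiders, and covers nonlinear objectives. We know of no earlier optimal rate for unknown communities in the model of [1].

Several components of our mechanism have precedents. Alistarh, Allen-Zhu and Li [8] compare cumulative reports with their median to protect an honest majority. Charikar, Steinhardt and Valiant [9] serve an honest minority by producing a list of candidates, given full access to the data. Exponential random thresholds are a standard way to avoid cutting sets of small diameter [10].

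## 3. SYSTEM DESCRIPTION

### 3.1 Websites, Surfers and Ratings

We use the model of [1]. There are $N\ge2$ websites and an arbitrary finite number of topics. At each visit, site $w$ covers topic $f$ with probability $p_{w,f}$, independently of everything else. Each day, surfer $s$ draws a fresh topic from her *interest profile* $d_s$ and views sites until one covers it. If this takes $Y$ visits, the day is rated $R(Y)$. The mechanism observes $Y$, but neither the topic nor $p$ nor $d_s$.

**Assumption 1.** *$R$ is non-increasing, $R(1)=1$, and $R(k)=0$ for $k>K$.*

A *surfing strategy* is a distribution $x$ from which sites are drawn independently. Put $b_k=R(k)-R(k+1)\ge0$ and $\rho_f(x)=\sum_w p_{w,f}x_w$. Since $R(Y)=\sum_k b_k\mathbb 1\{Y\le k\}$, the expected rating is

$$F_s(x)=\sum_f d_{s,f}\sum_k b_k\big(1-(1-\rho_f(x))^k\big). \tag{1}$$

This function is concave. Let $x_s^*$ maximize it over all distributions, and let $F_s^*=F_s(x_s^*)$. The *regret* of $s$ is $TF_s^*$ minus the sum of her ratings over $T$ days.

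### 3.2 Unknown Communities

There are $n$ surfers. An unknown set of them, fixed in advance, is *honest* and follows the mechanism. The others may collude and send arbitrary messages, knowing the whole past but no future random draws. A *community* is any set $G$ of honest surfers. Its *diameter* is

$$\delta_G=\max_{s,s'\in G}\|d_s-d_{s'}\|_1 .$$

Messages are broadcast, and public random numbers are available.

### 3.3 Trials and Tests

A *proposal* is a vector $z\in\mathbb R_+^N$ of total mass $|z|\le1$. The proposal $e_w$ puts unit mass on site $w$.

A *trial* of $z$ at a strategy $x$ takes one day. A position $I$ is drawn uniformly from $\{1,\dots,K\}$. The $I$-th site shown is drawn from $z+(1-|z|)x$, and the other sites among the first $K$ are drawn from $x$. Later sites are uniformly random. A *plain trial* has $z=0$, and its expected rating is $F_s(x)$.

A *test* of $z$ takes two days: a trial of $z$ and a plain trial. Its result is the first rating minus the second, and lies in $[-1,1]$.

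### 3.4 The Mechanism

The inputs are a horizon $T$, a size $m\in\{1,\dots,n\}$, a diameter $\delta\ge0$ and a confidence level $\beta\in(0,1)$. Define

$$\Lambda=\lceil 10\ln(nNT/\beta)\rceil,\qquad B=\lceil 48\Lambda(n+N)/m\rceil,\qquad S=\lfloor T/(\Lambda B)\rfloor,$$

$$\sigma=\sqrt{\Lambda S},\qquad r=16\sigma+2\delta S,\qquad W=4\Lambda^2r,\qquad \Theta=8K\Lambda W .$$

We assume $S\ge\Lambda$, as otherwise Theorem 1 is trivial. Below, *exponential weights* are probabilities proportional to $\exp(\eta\cdot\text{cumulative gain})$, with $\eta=\sqrt{\Lambda/S}$.

**Pools.** The surfers are partitioned into *pools*, and initially there is only one. A pool works in *steps* of $B$ days. When a pool $P$ is founded, all its variables are initialized afresh and its steps are numbered $t=1,2,\dots$. We write $A(t)\subseteq P$ for the members present in step $t$. They share a *base* strategy $x(t)$, at which all their trials are made.

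If $|P|<m$, the pool is *idle*: its base is uniform and its members only make plain trials. Otherwise let $J=\min\{|P|,\lceil\Lambda|P|/m\rceil\}$ and proceed as follows.

**The relay.** At founding, $\lfloor|P|/J\rfloor$ disjoint *committees* of size $J$ are drawn uniformly from $P$. The sites are divided into $\lceil N/J\rceil$ blocks of size at most $J$, which form the leaves of a balanced binary tree. The nodes of the tree are distributed evenly among the committees. Every member of a committee holds one *seat* at each of the committee's nodes.

In each step, a seat receives proposals as inputs and publishes one as its output. At a leaf, the inputs are the vectors $e_w$ of the block. At an internal node, they are the outputs of the $2J$ seats at its children.

For each input $z$, the holder runs a *throttle*. This is the two-armed bandit algorithm Exp3.P [11], whose arms are a trial of $z$ and a plain trial, and whose gain is the rating. Let $\omega$ be its current probability of choosing the trial of $z$. We call $\omega z$ the *throttled input*. In each step the holder plays the throttle once and tests $\omega z$ once. The seat's output is the average of its throttled inputs under exponential weights, with earlier test results as gains.

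**Steering.** Let $z_1(t),\dots,z_J(t)$ be the outputs of the root seats, except that $z_j(t)=0$ once index $j$ has been *retired*. The pool keeps exponential weights $q(t)$ on these indices. The base $x(t)$ is the vector $\sum_jq_j(t)z_j(t)$ scaled to unit mass, or uniform if that vector is zero. All outputs and the base are fixed at the start of the step.

Every $i\in A(t)$ tests every $z_j(t)$ and publishes the result $a_{i,j}(t)$. The gain of index $j$ is the mean of these results over $A(t)$. The public *record* of surfer $i$ is

$$\Gamma_{i,j}(t)=\sum_{u\le t}\Big(a_{i,j}(u)-\sum_l q_l(u)\,a_{i,l}(u)\Big). \tag{2}$$

Missing or out-of-range messages, including the outputs of vacated seats, count as zero.

**Secession.** At the end of step $t$, let $\mathrm{med}_j(t)$ be a median of $\{\Gamma_{i,j}(t):i\in A(t)\}$. Then:

1. Every index $j$ with $\mathrm{med}_j(t)<-2W$ is retired.
2. For each $j$ and each sign $\pm$ in turn, a fresh public exponential variable $E$ of mean $W/\Lambda$ is drawn. The remaining members with $\pm\big(\Gamma_{i,j}(t)-\mathrm{med}_j(t)\big)>W-E$ leave together and found a new pool.
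3. If at most $|P|/2$ members remain, they too found a new pool.

**Copies.** The mechanism runs $\Lambda$ copies of this process. A *round* lasts $\Lambda B$ days and contains one step of every copy, and there are $S$ rounds. Bases are fixed at the start of a round and secessions take place at its end. Spare days are used for plain trials.

In each round a surfer makes one designated plain trial in each copy $c$, and adds its rating to a private total $V_c$. She *abandons* copy $c$ at the end of a round if $V_c<V_{c'}-2\Theta$ for a copy $c'$ that she served in that round. From then on she is silent in $c$, and spends its days on plain trials at her base in a copy that she still serves. Her *final strategy* $\hat x_s$ is the average of her $S$ bases in a copy that she served in the last round.

### 3.5 Discussion of the Assumptions

The mechanism is content-agnostic, uses no feedback beyond approvals, and runs in polynomial time. As in [1], feedback is shared among surfers and the benchmark is the best strategy that draws sites independently. The one change visible to a surfer is that a single position in her daily sequence may come from another distribution.

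## 4. MAIN RESULTS

We write $\tilde O$ to hide an absolute constant and a fixed power of $\log(nNT/\beta)$. No bound depends on the number of topics.

### 4.1 Learning in an Unknown Community

**THEOREM 1.** *Under Assumption 1, with probability at least $1-\beta$, every surfer $s$ who belongs to a community of size at least $m$ and diameter at most $\delta$ has regret*

$$O\Big(K\Lambda^6\Big[\delta T+\sqrt{T(n+N)/m}\Big]\Big).$$

*The quantity $T\,(F_s^*-F_s(\hat x_s))$ obeys the same bound.*

For example, suppose $n\ge N$ and one percent of the surfers share a profile. Each of them then has regret $\tilde O(K\sqrt T)$, even if everyone else is hostile.

### 4.2 Attaining the Ideal Community

**THEOREM 2.** *Under Assumption 1, there is a mechanism that takes no size or diameter as input and has the following property. After $T$ days, with probability at least $1-\beta$, every honest surfer $s$ holds a strategy $\hat x_s$ with*

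$$F_s^*-F_s(\hat x_s)\le\tilde O(K)\cdot\min\Big\{\sqrt{\tfrac NT},\ \min_{G\ni s}\Big[\delta_G+\sqrt{\tfrac{n+N}{|G|\,T}}\Big]\Big\}, \tag{3}$$

*where $G$ ranges over all communities containing $s$.*

The first term is the rate of a surfer who learns alone. For a population-wide consequence, suppose all surfers are honest and can be divided into $Q$ communities of diameter at most $\delta$, of any sizes. By the Cauchy–Schwarz inequality, their average error is $\tilde O(K)\big(\delta+\sqrt{Q(n+N)/(nT)}\big)$.

### 4.3 Optimality

Let $n\ge2$, and let $\delta(\cdot)$ be a non-decreasing function on $\{1,\dots,\lfloor n/2\rfloor\}$ with $\delta(1)=0$. A population *has curve* $\delta(\cdot)$ if, for each $m$ in this range, surfer 1 belongs to a community of size $m$ and diameter at most $\delta(m)$. Restricting sizes to $n/2$ changes (3) by at most a constant factor. Put

$$\varepsilon^*=\min\Big\{1,\ \sqrt{\tfrac NT},\ \min_{m\le n/2}\Big[\delta(m)+\sqrt{\tfrac{n+N}{mT}}\Big]\Big\},\qquad c_R=\sum_kb_k4^{-k}>0 .$$

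**THEOREM 3.** *Consider any mechanism whose daily sequences of sites are arbitrary randomized functions of all earlier feedback. There is an honest population with curve $\delta(\cdot)$ in which surfer 1 has expected regret at least $c_R\varepsilon^*T/100$. There is also one in which her final strategy has expected error at least $c_R\varepsilon^*/100$. If $n\le N$, both statements hold even when the mechanism is told all the distances $\|d_s-d_{s'}\|_1$.*

For a fixed rating function, Theorem 2 is therefore optimal up to logarithmic factors. So is Theorem 1 for $m\le n/2$, whenever its rate improves on learning alone. To see this, take the curve equal to $\delta$ on $\{2,\dots,m\}$ and to $2$ beyond.

## 5. ANALYSIS

The relay ensures that one of only $J$ proposals is nearly as good for the community as every website. Steering and secession ensure that no proposal is much better than the base for anyone who remains in the pool. Random thresholds keep the community together in at least one copy.

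### 5.1 Preliminaries

Define the *advantage* of a proposal $z$ at $x$ by

$$\alpha_s(x,z)=\tfrac1K\big\langle\nabla F_s(x),\,z-|z|x\big\rangle .$$

It is linear in $z$ and vanishes when $z$ is proportional to $x$.

**LEMMA 1.** *A trial of $z$ at $x$ has expected rating $F_s(x)+\alpha_s(x,z)$. Moreover,*

$$F_s^*-F_s(x)\le K\alpha_s(x,x_s^*),\qquad|\alpha_s(x,z)-\alpha_{s'}(x,z)|\le\|d_s-d_{s'}\|_1. \tag{4}$$

PROOF. Fix a topic $f$. Let $\rho=\rho_f(x)$ and $\rho'=\rho_f(z+(1-|z|)x)$. For $k\le K$, the position $I$ is among the first $k$ with probability $k/K$, so

$$\mathbf P(Y\le k\mid f)=1-(1-\rho)^k+\tfrac kK(1-\rho)^{k-1}(\rho'-\rho).$$

Summing with weights $d_{s,f}b_k$ and differentiating (1) gives the first claim. The first inequality in (4) is concavity. For the second, $\alpha_s$ is the $d_s$-average of a function of the topic that does not depend on $s$. That function is a difference of two expected ratings, so it lies in $[-1,1]$. □

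**LEMMA 2.** *The work of one step fits in $B$ days.*

PROOF. Let $g=\lfloor|P|/J\rfloor\ge\max\{1,|P|/(2J)\}$. A surfer holds at most $1+2\lceil N/J\rceil/g$ seats. Each seat has at most $2J$ inputs, and each input takes three days. Steering takes $2J$ days and the designated plain trial takes one. The total is at most

$$9J+12(N+J)/g\le21J+24NJ/|P|\le24(n+N)J/|P|.$$

In a pool that is not idle, $J\le2\Lambda|P|/m$. □

We use three standard facts, each for a fixed $t\le S$.

* **(Exponential weights [12].)** With at most $e^\Lambda$ options and arbitrary gains in $[-1,1]$, the cumulative gain of any option exceeds that of the weighted average by at most $\Lambda/\eta+\eta t\le2\sigma$.
* **(Exp3.P [11], as tuned in [13, Section 3.2].)** Take two arms, gains in $[0,1]$ that may depend on the past, horizon $S$ and confidence $e^{-\Lambda}$. With probability at least $1-e^{-\Lambda}$, the regret is at most $5.15\sqrt{2S(\Lambda+\ln2)}\le8\sigma$. Setting later gains to zero gives the same bound at time $t$.
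* **(Azuma–Hoeffding.)** A sum of $t$ adapted variables in $[-a,a]$ is within $2a\sigma$ of the sum of their conditional means, with probability at least $1-2e^{-2\Lambda}$.

### 5.2 A Good Event

Until the end of Section 5.5, fix a community $G$ with $|G|\ge m$ and $\delta_G\le\delta$. For a sequence of proposals $z(\cdot)$ in a given pool, write

$$U_s(z;t)=\sum_{u\le t}\alpha_s\big(x(u),z(u)\big).$$

By (4),

$$|U_s(z;t)-U_{s'}(z;t)|\le\delta S\qquad\text{for } s,s'\in G. \tag{5}$$

**LEMMA 3.** *The following all hold, except with probability at most $12nT^2e^{-\Lambda}$.*

* *(a) In every pool founded with all of $G$, every committee meets $G$.*
* *(b) Every exponential variable is smaller than $W$.*
* *(c) Suppose $s\in G$ is present and serving in step $t$ of a pool. Then, for each input $z$ of each of her seats, with output $o$, and for each index $j$,*

$$U_s(\omega z;t)\ge\max\{U_s(z;t),0\}-10\sigma, \tag{6}$$

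$$U_s(o;t)\ge U_s(\omega z;t)-6\sigma, \tag{7}$$

$$|\Gamma_{s,j}(t)-U_s(z_j;t)|\le4\sigma. \tag{8}$$

* *(d) For $s\in G$, each total $V_c$ stays within $2\sigma$ of the sum of its conditional means. Her total rating is within $2\sqrt{\Lambda T}$ of the sum of its daily conditional means.*

PROOF. A committee either equals $P$ or misses $G$ with probability at most $(1-m/|P|)^J\le e^{-\Lambda}$. There are at most $nT$ committees in all. There are at most $2nT$ exponential variables, and each reaches $W$ with probability $e^{-\Lambda}$.

For (6), imagine that the ratings of both arms are drawn in every step. The rating of arm $a\in\{0,1\}$ minus that of the arm played has conditional mean $(a-\omega)\alpha_s(x,z)$. The Exp3.P and Azuma bounds give $aU_s(z;t)-U_s(\omega z;t)\le8\sigma+2\sigma$.

For (7), the test result of one throttled input minus the weighted average of all results lies in $[-2,2]$. Its conditional mean is $\alpha_s(x,\omega z)-\alpha_s(x,o)$. Exponential weights contribute $2\sigma$ and Azuma contributes $4\sigma$.

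For (8), the choice of the base gives $\sum_lq_l\alpha_s(x,z_l)=0$. The increments in (2) therefore have conditional mean $\alpha_s(x,z_j)$, and they lie in $[-2,2]$.

The events in (c) are indexed by a surfer, a copy, a founding round, a day of the step and a time $t$. There are at most $n\Lambda S^2B\le nT^2$ such indices, each with failure probability at most $5e^{-\Lambda}$. Part (d) is Azuma's inequality, applied at most $2nT$ times. A union bound finishes the proof. □

The deductions in Sections 5.3 and 5.4 use these properties only up to the time under consideration.

By (b), those who leave a pool together lie strictly on one side of a median, so they are at most half of it. By rule 3, the founding sizes of a surfer's successive pools therefore at least halve. **In each copy, a surfer passes through at most $1+\log_2n\le\Lambda$ pools.**

### 5.3 Inside a Pool

The next lemma is deterministic and does not require anyone to be honest.

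**LEMMA 4.** *Let $s\in A(t)$. Then $\Gamma_{s,j}(t)\le2\sigma+6W$ for every $j$. If $j$ was not retired before step $t$, then also $\Gamma_{s,j}(t)\ge-3W-2$.*

PROOF. Fix $j$ and omit it from the notation. Members of $A(u)$ did not leave after step $u-1$, so

$$|\Gamma_i(u-1)-\mathrm{med}(u-1)|\le W\qquad\text{for } i\in A(u), \tag{9}$$

where all records and medians are zero at time $0$. A record changes by at most $2$ per step. Together with rule 1, this gives the lower bound. It also shows that the values $\Gamma_i(u)$, $i\in A(u)$, lie in an interval of length $2W+4\le3W$.

Let $\bar\Gamma_A(u)$ denote the mean of $\Gamma_i(u)$ over $i\in A$. The guarantee of the steering weights reads

$$2\sigma\ \ge\ \sum_{u\le t}\big[\bar\Gamma_{A(u)}(u)-\bar\Gamma_{A(u)}(u-1)\big]=\bar\Gamma_{A(t)}(t)+\sum_{u<t}\big[\bar\Gamma_{A(u)}(u)-\bar\Gamma_{A(u+1)}(u)\big].$$

Each term of the last sum is at least $-3W(|A(u)|-|A(u+1)|)/|A(u)|$. These fractions sum to at most $(|P|-|A(t)|)/|A(t)|$, which is less than $1$ by rule 3. Hence $\bar\Gamma_{A(t)}(t)\le2\sigma+3W$. Finally, $\Gamma_s(t)$ exceeds this mean by at most $3W$. □

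The sum $U_s(z_j;t)$ stops changing when $j$ is retired. Lemma 4 and (8) therefore give, for every $s\in G$ who is present and serving in step $t$,

$$-4W\le U_s(z_j;t)\le7W\qquad\text{for all } j. \tag{10}$$

**LEMMA 5.** *If all of $G$ is present and serving in step $t$ of a pool, then for every $s\in G$,*

$$\sum_{u\le t}\big(F_s^*-F_s(x(u))\big)\le8KW.$$

PROOF. The pool contains $G$, so it is not idle. Consider a seat held by a member of $G$, with input $z$ and output $o$. Apply (6) and (7) to its holder, and then (5) twice. This gives

$$U_s(o;u)\ge\max\{U_s(z;u),0\}-r\qquad\text{for } u\le t. \tag{11}$$

By (a), every node has such a seat. Let $j$ index one at the root.

We first check that $j$ is not retired before step $t$. Suppose it is unretired during a step $u<t$. By (11) and (8), $\Gamma_{s,j}(u)\ge-r-4\sigma\ge-W$. Since $s\in A(u+1)$, (9) gives $\mathrm{med}_j(u)\ge-2W$, so $j$ survives that step.

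Now fix a site $w$. The path from its leaf to the root has at most $2+\log_2N\le\Lambda$ nodes. Applying (11) along this path, and then (10), yields

$$U_s(e_w;t)\le U_s(z_j;t)+\Lambda r\le8W.$$

Average over $w$ with weights $x_s^*$ and apply (4). □

### 5.4 Keeping the Community Together

Call a copy *intact* as long as no secession in it has separated two members of $G$. For $s\in G$, let $D_c\ge0$ be the running sum over rounds of $F_s^*-F_s(x)$, where $x$ is her base in copy $c$.

**LEMMA 6.** *As long as copy $c$ is intact, every member of $G$ has $D_c\le\Theta$ and does not abandon $c$.*

PROOF. We use induction on rounds. Suppose all of $G$ has served $c$ so far. Lemma 5, summed over at most $\Lambda$ pools, gives $D_c\le\Theta$. By (d), any other copy $c'$ that the surfer serves satisfies

$$V_{c'}-V_c\le D_c-D_{c'}+4\sigma\le2\Theta .$$

So she does not abandon $c$. □

Outsiders may provoke many secessions, so a union bound over secessions would be too weak. Instead, we charge the risk of splitting $G$ to the chance that $G$ leaves as a whole, which can happen only $\log_2n$ times.

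**LEMMA 7.** *The probability that (a)–(d) hold and no copy remains intact is at most $2^{-\Lambda}$.*

PROOF. List the exponential draws of all copies in chronological order, and stop at the first violation of (a)–(d). Let $\kappa=e^{1/(4\Lambda)}-1\le1/(2\Lambda)$.

Consider a draw in the pool of $G$ in an intact copy, and condition on everything before it. All of $G$ is serving, by Lemma 6. By (5) and (8), their records differ by at most $8\sigma+\delta S\le r$. The draw has mean $4\Lambda r$, so

$$\mathbf P(E>y-r)\le e^{1/(4\Lambda)}\,\mathbf P(E>y)\qquad\text{for all real } y.$$

The probability that some member of $G$ leaves is thus at most $1+\kappa$ times the probability that all do. Equivalently,

$$\mathbf P(G\text{ is split})\le\kappa\,\mathbf P(\text{all of } G\text{ leaves}). \tag{12}$$

Let $\nu_c$ count the draws at which all of $G$ has left a pool in copy $c$. Put $\pi_c=\kappa(\Lambda-\nu_c)$ while $c$ is intact, and $\pi_c=1$ afterwards. Up to and including the stopping time, $\nu_c\le1+\log_2n\le\Lambda$, so $\pi_c\in[0,1]$.

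A split raises $\pi_c$ by at most $1$, and a joint departure lowers it by $\kappa$. By (12), its expected change is nonpositive. Each draw affects one copy only, so $\prod_c\pi_c$ is a nonnegative supermartingale. It starts at $(\kappa\Lambda)^\Lambda\le2^{-\Lambda}$ and equals $1$ if no copy is intact. □

### 5.5 Proof of Theorem 1

Assume that (a)–(d) hold and that a copy $c^*$ remains intact. Fix $s\in G$. By Lemma 6, she serves $c^*$ throughout and $D_{c^*}\le\Theta$. If she serves a copy $c$ in some round, then $V_c\ge V_{c^*}-2\Theta$ at the end of the previous round. By (d), as long as she serves $c$,

$$D_c\le\Theta+2\Theta+4\sigma+1\le4\Theta. \tag{13}$$

By Lemma 1, her conditional expected loss on a day is the loss of the base in use, minus the advantage of the proposal tried. For a play of a throttle, the latter is the advantage of $\omega z$.

*Losses of the bases.* A round has $\Lambda B$ days. On each of them, the loss of the base is at most the sum of the current losses of the bases in the copies she serves. By (13), these losses total at most $\Lambda B\cdot\Lambda\cdot4\Theta$.

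*Advantages.* Within a pool, each of the $B$ days of a step keeps a fixed role. Its cumulative advantage is zero for a plain trial, at least $-10\sigma$ for a throttled input by (6), and at least $-4W$ for a root proposal by (10). These bounds do not require the copy to be intact. She belongs to at most $\Lambda^2$ pools over all copies, so the advantages total at least $-4\Lambda^2BW$.

Adding the leftover days and using (d), her regret is at most

$$4\Lambda^2B(\Theta+W)+\Lambda B+2\sqrt{\Lambda T}.$$

Since $\Lambda\le S\le T/(\Lambda B)$, we have $\Lambda B\le\sqrt{BT}$ and $BW\le64\Lambda^2\sqrt{BT}+8\Lambda\delta T$. The regret is therefore $O(K\Lambda^5\sqrt{BT}+K\Lambda^4\delta T)$, and substituting $B$ gives the stated bound. By concavity and (13),

$$F_s^*-F_s(\hat x_s)\le4\Theta/S\le8\Lambda B\Theta/T, \tag{14}$$

which gives the second claim.

Finally, fix one qualifying community for each surfer who has one. By Lemmas 3 and 7, the total failure probability is at most $n(12nT^2e^{-\Lambda}+2^{-\Lambda})\le\beta$. □

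### 5.6 Proof of Theorem 2

Let $T'=\lfloor T/(2\Lambda)\rfloor$. The claim is trivial if $T'=0$. For each $\varepsilon=2^{-i}$ with $0\le i\le\lceil\log_2T\rceil$, run the mechanism for $T'$ days with

$$\delta=\varepsilon,\qquad m=\lceil(n+N)/(\varepsilon^2T')\rceil,$$

skipping the run if $m>n$. In one further run, each surfer executes the mechanism alone, with $n=m=1$ and $\delta=0$. There are at most $\Lambda$ runs, and each uses confidence $\beta/(2\Lambda)$.

Each surfer then makes $T'$ plain trials at each of her final strategies and keeps the one with the best average rating. By Hoeffding's inequality, with probability at least $1-\beta/2$, this choice costs every honest surfer at most $2\sqrt{\Lambda/T'}$. That term is absorbed in (3).

By Theorem 1, the solitary run supplies a strategy with error $\tilde O(K\sqrt{N/T})$. Now take a community $G\ni s$ and put

$$\varepsilon_0=\delta_G+\sqrt{(n+N)/(|G|T')}\ \ge\ T^{-1/2}.$$

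If $\varepsilon_0>1$, there is nothing to prove. Otherwise some run has $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$. In that run $\delta\ge\delta_G$ and $m\le|G|$, so Theorem 1 supplies a strategy with error $\tilde O(K\varepsilon_0)$. □

### 5.7 Proof of Theorem 3

Use topics $0,1,\dots,N$, with $p_{w,f}=3/4$ if $w=f$ and $p_{w,f}=1/2$ otherwise. Let $\Delta=\varepsilon^*/32$. The profile $d^{(0)}$ is concentrated on topic $0$. For $v\ge1$, the profile $d^{(v)}$ puts mass $\Delta$ on topic $v$ and the rest on topic $0$. Any two distinct such profiles are at distance $2\Delta$.

Let $m$ be the largest index with $\delta(m)<2\Delta$. A population made of these profiles has curve $\delta(\cdot)$ provided that $m-1$ other surfers share the profile of surfer 1. By the definition of $\varepsilon^*$, we have $(n+N)/(mT)\ge(\varepsilon^*)^2/4$.

We define populations indexed by $v\in\{1,\dots,H\}$. In population $v$, surfers $1,\dots,h$ have profile $d^{(v)}$, and the other profiles do not depend on $v$.

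* If $n\le N$, take $H=N$ and $h=m$, and give everyone else $d^{(0)}$. The distances between surfers do not depend on $v$.
* If $n>N$, take $H=\min\{N,\lfloor n/m\rfloor\}$ and $h=1$. For each $u\le H$, give $m-1$ other surfers the profile $d^{(u)}$. Give the rest $d^{(0)}$.

In both cases $H\ge2$ and $H\ge hT(\varepsilon^*)^2/16$. Let $\mathbf P_v$ be the law of the history in population $v$. Let $\mathbf P_0$ be its law when surfers $1,\dots,h$ have profile $d^{(0)}$ instead.

Consider one search with a given sequence of sites. Let $\ell$ be the likelihood ratio of its outcome under topic $v$ against topic $0$. Then $0<\ell\le3/2$, $\mathbb E_0\ell=1$, and $\ell=1$ unless site $v$ is seen. Since $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$, the search contributes

$$\mathbb E_0\big[-\ln(1+\Delta(\ell-1))\big]\le\Delta^2\,\mathbf P_0(v\text{ is seen})$$

to the relative entropy. Under topic $0$, a search makes two visits on average. The chain rule gives

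$$\frac1H\sum_v\mathrm{KL}(\mathbf P_0\|\mathbf P_v)\le\frac{2hT\Delta^2}{H}\le\frac1{32}.$$

By the inequalities of Pinsker and Jensen, any distribution $y$ over sites that is computed from the history satisfies

$$\frac1H\sum_v\mathbb E_v[y_v]\le\frac1H+\frac18\le\frac58. \tag{15}$$

In population $v$, it is optimal to show surfer 1 only site $v$. Under topic $v$, this gives $\mathbf P(Y>k)=4^{-k}$. A sequence that starts with another site has $\mathbf P(Y>k)\ge2\cdot4^{-k}$, and so loses at least $\Delta c_R$ in expected rating.

For the regret, let $y$ be the empirical distribution of the first site she is shown each day. For the final error, let $y$ be her final strategy. In either case, (15) gives a $v$ for which the expected loss per day is at least $\frac38\Delta c_R\ge c_R\varepsilon^*/100$. □

## 6. UNBOUNDED PATIENCE

The rating functions of [1] need not have finite support. Theorem 2 extends to all of them.

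**THEOREM 4.** *Let $R$ be non-increasing and summable, with $R(1)=1$ and $L=\sum_kR(k)$. Then Theorem 2 holds with $K$ replaced by $L$, and Theorem 3 holds unchanged.*

PROOF. We have $\sum_kb_k=1$ and $\sum_kkb_k=L$. In throttles and tests, draw the special position with $\mathbf P(I=k)=kb_k/L$. Draw earlier sites from $x$, and use the score $\mathbb 1\{Y=I\}$ in place of the rating. In the notation of Lemma 1, its mean given the topic is

$$\frac1L\sum_kkb_k(1-\rho)^{k-1}\rho'.$$

A test therefore has mean $L^{-1}\langle\nabla F_s(x),z-|z|x\rangle$. With this as the advantage, (4) holds with $L$ in place of $K$.

For the totals $V_c$ and the final selection, draw $k$ with probability $b_k$, show $k$ sites from $x$, and score $\mathbb 1\{Y\le k\}$. This score has mean $F_s(x)$.

The derivation of (14) and the proof of Theorem 2 use only these properties of the scores. The proof of Theorem 3 does not use finite support. □

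## 7. CONCLUSIONS

Every surfer can reach the best point of her trade-off between community size and diameter, up to logarithmic factors, without a social network and without trusting anyone. When surfers are no more numerous than websites, this is the best worst-case rate even for a mechanism that knows how similar they are.

We have not optimized the logarithmic factors, which are too large for direct practical use. We also do not know whether the factor multiplying the diameter can be made constant. The regret bound requires a target size and diameter, and all our results assume fixed interest profiles. Tracking communities whose interests drift is a natural next problem.

## 8. REFERENCES

[1] S. Ioannidis and L. Massoulié, "Surfing the blogosphere: Optimal personalized strategies for searching the web," Thomson Technical Report CR-PRL-2009-07-0001, 2009.

[2] M. Even, L. Massoulié, and K. Scaman, "On sample optimality in personalized collaborative and federated learning," in *NeurIPS*, 2022.

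[3] B. Awerbuch and R. Kleinberg, "Competitive collaborative learning," *Journal of Computer and System Sciences*, vol. 74, no. 8, 2008.

[4] N. Alon, B. Awerbuch, Y. Azar, and B. Patt-Shamir, "Tell me who I am: An interactive recommendation system," in *SPAA*, 2006.

[5] C. Gentile, S. Li, and G. Zappella, "Online clustering of bandits," in *ICML*, 2014.

[6] S. Pal, A. S. Suggala, K. Shanmugam, and P. Jain, "Optimal algorithms for latent bandits with cluster structure," arXiv:2301.07040, 2023.

[7] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári, "Context-lumpable stochastic bandits," arXiv:2306.13053, 2023.

[8] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," in *NeurIPS*, 2018.

[9] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *STOC*, 2017.

[10] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *SPAA*, 2013.

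[11] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, vol. 32, no. 1, 2002.

[12] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[13] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Foundations and Trends in Machine Learning*, vol. 5, no. 1, 2012.
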